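# Sharp Stability Bounds for Head Tuning a Pre-Trained Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Head tuning adapts a pre-trained model by training a linear classifier on frozen features. Fu, So and Collier (2023) bound the change in this classifier's direction when one of $n$ training samples is removed. After $t$ gradient steps, their bound has order $\log\log t/\log t+\sqrt{\kappa/n}$, where $\kappa$ is the ratio of the feature radius to the margin. We first prove the bound $4\kappa/n$ for every $t$ and every smooth, convex, decreasing loss. This is optimal for arbitrary training sets. Our main result is that independent samples admit a better rate, $\sqrt\kappa/n^{3/4}$, when $\kappa>\sqrt n$. Gradient descent on the logistic loss attains this rate after polynomially many steps, up to a factor that is $O((\log n)^{1/4})$ and tends to one with further training. A matching lower bound shows that the worst-case stability of the fully trained head is $\Theta(\min\{\kappa/n,\sqrt\kappa/n^{3/4}\})$ for $2\le\kappa\le n^{5/6}$. All constants are absolute.

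## 1 Introduction

Fine-tuning is the standard way to apply a pre-trained language model to a new task, but small changes in training can produce very different models (Dodge et al., 2020; Mosbach et al., 2021). Fu et al. (2023) study this problem through leave-one-out stability. Their main theorem (their Theorem 2) concerns head tuning on separable features of norm at most $B$ and margin $\gamma_0$. It bounds the expected change in the normalized head by

$$
\frac{C\log\log t}{\log t}+\nu\max\left\{\sqrt{\frac{2}{\lambda n}\Big(1+\frac B{\gamma_0}\Big)},\ \frac{B+\sqrt{B^2+8n\lambda(1+B/\gamma_0)}}{2n\lambda}\right\},\tag{1}
$$

with unspecified constants $C,\lambda,\nu$. The first term falls below $n^{-1/2}$ only after a number of steps exponential in $\sqrt n$.

Other work implies better bounds. Write $\kappa$ for the radius-to-margin ratio. For the logistic loss, normalizing the parameter bound of Schliserman and Koren (2022) gives order $\kappa\log t/n$, which deteriorates as training continues. For the exact max-margin classifier, dual estimates (Zhang, 2003; Raginsky and Recht, 2026) give order $\kappa/n$. This is the best earlier rate that we know. None of these bounds is informative when $\kappa\ge n$.

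| Result | Setting | Order of the stability |
|---|---|---|
| Fu et al. (2023) | large $t$ | $\log\log t/\log t+\sqrt{\kappa/n}$ |
| From Schliserman and Koren (2022) | logistic loss, large $t$ | $\kappa\log t/n$ |
| From dual estimates | $t=\infty$ | $\kappa/n$ |
| **Theorem 1** | convex loss, every $t$ | $\kappa/n$ |
| **Theorem 2** | i.i.d., logistic loss, $t\gtrsim n^2\kappa^2$ | $\sqrt\kappa/n^{3/4}$ |
| **Theorem 3** | i.i.d., $t=\infty$, $\kappa\le n^{5/6}$ | at least $\min\{\kappa/n,\sqrt\kappa/n^{3/4}\}$ in the worst case |
| **Theorem 4** | i.i.d., $t=\infty$, most $n$ | $\sqrt{\log\kappa/n}$ |

*Table 1: Stability of head tuning. The first row treats $C,\lambda,\nu$ as constants. At finite $t$, Theorem 2 has an extra factor of at most $(1+\log n)^{1/4}$.*

This paper makes four contributions, listed in Table 1. (1) We obtain the rate $\kappa/n$ at every iteration. (2) We improve this rate polynomially for independent samples when $\kappa\gg\sqrt n$. To our knowledge, the improvement is new even for the max-margin classifier. (3) We prove matching lower bounds for $\kappa\le n^{5/6}$. (4) We show that, for a fixed distribution, the dependence on the margin is only logarithmic at most sample sizes.

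## 2 Theoretical Analysis

### 2.1 Notation

Let $E$ be the frozen encoder. A labeled sample $(x,y)$ with $y\in\{-1,1\}$ enters the problem through its signed feature $z=y[E(x)^\top,-1]^\top$. We therefore write the training set as $S=(z_1,\dots,z_n)$, with $n\ge2$ and $\|z_j\|\le R$. The set $S^i$ omits $z_i$, and $\sigma$ is the largest singular value of the matrix with rows $z_j$. We assume that the margin

$$\gamma_S=\max_{\|u\|=1}\min_j\langle u,z_j\rangle$$

is positive. The head is trained by

$$
w_0=0,\qquad w_{s+1}=w_s-\eta\nabla\mathcal L_S(w_s),\qquad \mathcal L_S(w)=\frac1{|S|}\sum_{z\in S}\ell(\langle w,z\rangle),
$$

and $\mathcal A_t(S)=w_t$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The logistic loss $\ell(u)=\log(1+e^{-u})$ is $\frac14$-smooth.

Let $\mathcal A_\infty(S)$ be the point of minimum norm in the convex hull of $S$. It has norm $\gamma_S$ and points in the max-margin direction. For the logistic loss and $\eta<8/R^2$, the direction of $\mathcal A_t(S)$ converges to that of $\mathcal A_\infty(S)$ (Soudry et al., 2018, Theorem 3).

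A distribution has *ratio at most $\kappa$* if there are $R$, $\gamma=R/\kappa$ and a unit vector $u$ such that $\|z\|\le R$ and $\langle u,z\rangle\ge\gamma$ almost surely. The dimension is arbitrary.

Our margin counts the intercept in the norm, as gradient descent does, whereas $\gamma_0$ in (1) does not. If both labels occur, a separating hyperplane with unit normal has intercept at most $B$ in absolute value. We may then take $\kappa=(1+B^2)/\gamma_0$, which is $2B/\gamma_0$ for features normalized to $B=1$.

### 2.2 Stability Analysis for Arbitrary Training Sets

Only the direction of the head affects its predictions. For nonzero vectors, put

$$\rho(x,y)=\left\|\frac{x}{\|x\|}-\frac y{\|y\|}\right\|.$$

**Definition 1** (Normalized Leave-one-out Model Stability; Fu et al., 2023). For an i.i.d. sample $S$ of size $n$ and $1\le t\le\infty$, let

$$\epsilon_{n,t}=\mathbb E_S\,\rho\big(\mathcal A_t(S^i),\mathcal A_t(S)\big).$$

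This quantity does not depend on $i$. The proof of (1) compares each run with its own limit, which introduces the slow first term. We compare the two runs directly.

**Theorem 1** (Stability Bound at Every Iteration). *Let $\ell$ be convex, nonincreasing and $\beta$-smooth, with $\ell'(0)<0$. Suppose that $0<\eta\beta\min\{R^2,\sigma^2/(n-1)\}\le2$. Then, for every separable $S$ and every $t\ge1$,*

$$
\frac1n\sum_{i=1}^n\rho\big(\mathcal A_t(S^i),\mathcal A_t(S)\big)\le\frac{4R}{\gamma_S\,n}.
$$

*In particular, if $\eta\le2/(\beta R^2)$ and the distribution has ratio at most $\kappa$, then $\epsilon_{n,t}\le4\kappa/n$.*

Appendix A.1 contains the proof. It combines the leave-one-out recursion of Schliserman and Koren (2022) with the perceptron argument. The influence of a sample is bounded by the weight that it accumulates during training. The norm of the head grows at least in proportion to the sum of these weights, so normalization cancels the dependence on $t$. No assumption on the tail of the loss is needed.

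### 2.3 Stability Analysis for Independent Samples

Theorem 1 does not use independence. To see why independence helps, consider the max-margin classifier. Its squared displacement after a deletion is at most the dual weight of the deleted sample times that sample's hinge loss under the retrained classifier. For independent samples, this hinge loss is a test loss, and uniform convergence controls it. The next theorem carries this idea to the whole gradient descent trajectory.

**Theorem 2** (Stability Bound for Independent Samples). *Let $\ell$ be the logistic loss, let $0<\eta\le4/R^2$, and let the distribution have ratio at most $\kappa=R/\gamma$. If $\eta t\gamma^2\ge n^2$, then*

$$
\epsilon_{n,t}\le C\,\frac{\sqrt\kappa}{n^{3/4}}\left(1+\frac{\log^2n}{\log(\eta t\gamma^2)}\right)^{1/4},
$$

*where $C$ is an absolute constant. Consequently, $\epsilon_{n,\infty}\le C\sqrt\kappa/n^{3/4}$.*

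We prove this in Appendix A.2. The difficulty is that the deleted sample may act at any time during training, and these times depend on the sample. We bound its total effect by an average of maxima of affine functions whose slopes lie on the leave-one-out trajectory. The complexity of these functions depends on the length of the trajectory and not on the number of steps.

With $\eta=4/R^2$, the theorem applies after $n^2\kappa^2/4$ steps. The last factor is at most $(1+\log n)^{1/4}$, and at most $2^{1/4}$ once $\eta t\gamma^2\ge n^{\log n}$. Apart from this factor, a fixed level of stability needs $O(\kappa^{2/3})$ samples, where earlier bounds need order $\kappa$. At $\kappa=n$, for example, the rate is $n^{-1/4}$.

### 2.4 Tightness of the Stability Bounds

We next show that both rates occur.

**Theorem 3** (Lower Bounds for Head Tuning). *Let $\ell$ be the logistic loss and let $n,\kappa\ge2$. There is an absolute constant $c>0$ such that:*

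*(a) Some training set with $R/\gamma_S\le\kappa$ satisfies $\rho(\mathcal A_t(S^i),\mathcal A_t(S))\ge c\min\{\kappa/n,1\}$ for all $i$ and all $1\le t\le\infty$.*

*(b) Some distribution of ratio at most $\kappa$ satisfies $\epsilon_{n,t}\ge c\min\{\kappa/n,n^{-1/2}\}$ for all $1\le t\le\infty$.*

*(c) If $\sqrt n\le\kappa\le n^{5/6}$, some distribution of ratio at most $\kappa$ satisfies $\epsilon_{n,\infty}\ge c\sqrt\kappa/n^{3/4}$.*

The constructions are given in Appendix A.3. Part (a) shows that Theorem 1 is optimal and that Theorem 2 needs independence. Part (c) uses Gaussian constraints whose number is slightly below twice the dimension. The head then has few free directions, and it must move far to satisfy one more constraint.

**Corollary 1** (Sharp Rate for the Trained Head). *For $2\le\kappa\le n^{5/6}$, the supremum of $\epsilon_{n,\infty}$ over distributions of ratio at most $\kappa$ is*

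$$\Theta\Big(\min\Big\{\frac\kappa n,\ \frac{\sqrt\kappa}{n^{3/4}}\Big\}\Big).$$

*The upper bound holds for every $\kappa$.*

This follows from Theorems 1–3 and bounded convergence. Although our finite-time results assume a convex loss and zero initialization, the corollary describes the limiting stability for every loss and initialization under which training converges to the max-margin direction. The proof of (1) relies on this same convergence.

The distribution in Theorem 3(c) is tuned to $n$. A single distribution cannot be this unstable over a long range of sample sizes.

**Theorem 4** (Stability Bound Across Sample Sizes). *Every distribution of ratio at most $\kappa$ satisfies*

$$\sum_{n\ge2}\epsilon_{n,\infty}^2\le2\log\kappa.$$

The short proof is in Appendix A.4. Thus $\epsilon_{n,\infty}\le\sqrt{20\log\kappa/N}$ for at least nine tenths of the integers $n\in(N,2N]$. A bound of this order cannot hold at every $n$, because Theorem 3(c) gives order $n^{-1/3}$ at $\kappa=n^{5/6}$.

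## 3 Related Works

Dodge et al. (2020) and Mosbach et al. (2021) document the instability of fine-tuning. Fu et al. (2023) introduce the normalized stability that we study and use it to motivate several training methods. They also analyze full fine-tuning, which we do not consider.

Algorithmic stability was developed by Bousquet and Elisseeff (2002) and applied to gradient methods by Hardt et al. (2016). The closest finite-time analysis is that of Schliserman and Koren (2022), who bound the unnormalized displacement by the accumulated training loss. Zhang (2003) gives parameter stability bounds for regularized kernel methods. Raginsky and Recht (2026) give deterministic dual inequalities for the hard-margin classifier. They also use a telescoping argument over sample sizes for interpolation, and Theorem 4 is an angular version of that argument. Heinzler et al. (2026) bound the displacement of the hard-margin classifier through the change in its margin. Hanneke and Kontorovich (2026) prove sharp bounds on its test error, which is a different quantity from the one studied here.

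Our proofs borrow several classical devices. These are the perceptron argument (Novikoff, 1962), the recursion for a running maximum (Lindley, 1952), and the comparison of Orlicz-type functionals with random maxima (Gordon et al., 2002). The lower bound uses the sign symmetry of Wendel (1962). The binomial law in Lemma 6 is known from the theory of random cones; see Godland et al. (2020).

## 4 Conclusion

The normalized stability of head tuning is $O(\kappa/n)$ throughout training, and this is optimal for arbitrary training sets. Independent samples give the better rate $\sqrt\kappa/n^{3/4}$ once $\kappa>\sqrt n$. For the trained head, this rate is optimal up to $\kappa=n^{5/6}$. We do not know the exact rate for larger $\kappa$. We also do not know whether the waiting time and the logarithmic factor in Theorem 2 are necessary.

## References

- O. Bousquet and A. Elisseeff. 2002. Stability and generalization. *JMLR* 2.
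- J. Dodge, G. Ilharco, R. Schwartz, A. Farhadi, H. Hajishirzi and N. Smith. 2020. Fine-tuning pretrained language models: Weight initializations, data orders, and early stopping. arXiv:2002.06305.
- Z. Fu, A. M.-C. So and N. Collier. 2023. A stability analysis of fine-tuning a pre-trained model. arXiv:2301.09820.
- T. Godland, Z. Kabluchko and C. Thäle. 2020. Random cones in high dimensions I: Donoho–Tanner and Cover–Efron cones. arXiv:2012.06189.
- Y. Gordon, A. Litvak, C. Schütt and E. Werner. 2002. Orlicz norms of sequences of random variables. *Annals of Probability* 30.
- S. Hanneke and A. Kontorovich. 2026. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
- M. Hardt, B. Recht and Y. Singer. 2016. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.
- C. Heinzler, K. Malihi and A. Sanyal. 2026. Less noise, same certificate: Retain sensitivity for unlearning. arXiv:2603.03172.
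- D. V. Lindley. 1952. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48.
- M. Mosbach, M. Andriushchenko and D. Klakow. 2021. On the stability of fine-tuning BERT: Misconceptions, explanations, and strong baselines. *ICLR*.
- Y. Nesterov. 2018. *Lectures on Convex Optimization*. Springer.
- A. Novikoff. 1962. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- M. Raginsky and B. Recht. 2026. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560.
- M. Schliserman and T. Koren. 2022. Stability vs implicit bias of gradient methods on separable data and beyond. *COLT*. arXiv:2202.13441.
- S. Shalev-Shwartz and S. Ben-David. 2014. *Understanding Machine Learning*. Cambridge University Press.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. 2018. The implicit bias of gradient descent on separable data. *JMLR* 19.
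- J. G. Wendel. 1962. A problem in geometric probability. *Mathematica Scandinavica* 11.
- T. Zhang. 2003. Leave-one-out bounds for kernel methods. *Neural Computation* 15.

# Appendix. Supplementary Material

## A.1 Proof of Theorem 1

We recall standard facts about gradient steps, bound the accumulated sample weights, and then couple the two runs. Throughout, $\phi=-\ell'\ge0$. The triangle inequality gives

$$\rho(x,y)\le\frac{2\|x-y\|}{\max\{\|x\|,\|y\|\}}.\tag{2}$$

**Lemma 1** (see Nesterov, 2018; Hardt et al., 2016). *Let $F$ be convex and $b$-smooth, and let $T(w)=w-\eta\nabla F(w)$. Then*

$$\langle\nabla F(w)-\nabla F(v),w-v\rangle\ge b^{-1}\|\nabla F(w)-\nabla F(v)\|^2,$$

*and $T$ is nonexpansive if $\eta\le2/b$. If $\eta\le1/b$, then for all $w,u$,*

$$F(Tw)\le F(w)-\tfrac\eta2\|\nabla F(w)\|^2,\qquad \|Tw-u\|^2\le\|w-u\|^2-2\eta\big(F(Tw)-F(u)\big).$$

**Lemma 2.** *Let $\alpha_j=\frac\eta n\sum_{s<t}\phi(\langle w_s,z_j\rangle)$, where $t\ge1$. Then*

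$$0<\sum_j\alpha_j\le\frac{\|w_t\|}{\gamma_S},\qquad\sum_{s<t}\|w_{s+1}-w_s\|\le\frac{R\|w_t\|}{\gamma_S}.$$

*Proof.* We have $w_t=\sum_j\alpha_jz_j$, and $\alpha_j>0$ because $\phi(0)>0$. Taking the inner product with the unit max-margin direction gives the first claim. The path length is at most $R\sum_j\alpha_j$, which gives the second. ∎

Fix $i$. Put $\eta'=\eta(n-1)/n$ and $T(w)=w-\eta'\nabla\mathcal L_{S^i}(w)$. Define an auxiliary run by $v_0=0$ and $v_{s+1}=T(v_s)$. The run on $S$ satisfies

$$w_{s+1}=T(w_s)+c_sz_i,\qquad c_s=\frac\eta n\phi(\langle w_s,z_i\rangle),\qquad\sum_{s<t}c_s=\alpha_i.\tag{3}$$

**Lemma 3.** *Under the assumptions of Theorem 1, $\rho(\mathcal A_t(S^i),v_t)\le2R/(\gamma_Sn)$.*

*Proof.* The function $\mathcal L_{S^i}$ is $\beta\min\{R^2,\sigma^2/(n-1)\}$-smooth, so $T$ is nonexpansive. The iterates $w^i_s=\mathcal A_s(S^i)$ satisfy $w^i_{s+1}=T(w^i_s)+\frac1n(w^i_{s+1}-w^i_s)$. Lemma 2 for $S^i$ gives

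$$\|w^i_t-v_t\|\le\frac1n\sum_{s<t}\|w^i_{s+1}-w^i_s\|\le\frac{R\|w^i_t\|}{\gamma_{S^i}n}.$$

Both $w_t^i$ and $v_t$ are nonzero by Lemma 2. Now use (2) and $\gamma_{S^i}\ge\gamma_S$. ∎

**Proof of Theorem 1.** Nonexpansiveness and (3) give $\|w_t-v_t\|\le R\alpha_i$. By (2) and Lemma 3,

$$\rho(\mathcal A_t(S^i),w_t)\le\frac{2R\alpha_i}{\|w_t\|}+\frac{2R}{\gamma_Sn}.$$

Average over $i$ and apply Lemma 2. The bound on $\epsilon_{n,t}$ follows from exchangeability and $\gamma_S\ge\gamma$. ∎

## A.2 Proof of Theorem 2

Replacing $z$ by $z/R$ and $\eta$ by $\eta R^2$ preserves all directions and the quantity $\eta t\gamma^2$. We therefore assume $R=1$. Lemma 4 is a uniform convergence bound along paths. Lemma 5 controls the loss and the length of the gradient descent path.

**Lemma 4.** *Let $\mathcal F$ consist of all functions*

$$f(z)=\max_{0\le s\le t}\big(b_s-\langle x_s,z\rangle\big),\qquad x_0=0,\qquad\sum_{s<t}\|x_{s+1}-x_s\|\le1,$$

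*with arbitrary $t$ and arbitrary real offsets $b_s$. Let $P$ be a distribution on the unit ball, and let $P_m$ be the empirical distribution of $m$ independent draws. Then*

$$\mathbb E\sup_{f\in\mathcal F}(Pf-P_mf)\le\frac4{\sqrt m}.$$

*Proof.* Parametrize the polygonal path by a 1-Lipschitz map $x$ on $[0,1]$, with $x(0)=0$ and $x(r_s)=x_s$. The function $b(r)=\max_s(b_s-|r-r_s|)$ is also 1-Lipschitz. For $\|z\|\le1$,

$$f(z)=\max_{r\in[0,1]}\big(b(r)-\langle x(r),z\rangle\big).$$

Indeed, $b(r_s)\ge b_s$ gives one inequality, and $b_s-|r-r_s|-\langle x(r),z\rangle\le b_s-\langle x_s,z\rangle$ gives the other. Constants do not affect $Pf-P_mf$, so we may assume $b(0)=0$.

Restricting $r$ to $\{0,1/N,\dots,1\}$ changes the maximum by at most $2/N$. The restricted maximum is $h_1$, where

$$h_{N+1}=0,\qquad h_l=\max\{0,\ e_l+h_{l+1}\},$$

and $e_l$ is the increment of $b(r)-\langle x(r),z\rangle$ over the $l$th grid interval. Each $e_l$ is affine in $z$, with offset and slope of size at most $1/N$.

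Consider the Rademacher average $\mathbb E_\xi\sup_h\frac1m\sum_j\xi_jh(z_j)$, where the $\xi_j$ are independent uniform signs. For the class of possible $e_l$, it is at most $2/(N\sqrt m)$. This average is subadditive, and composition with a 1-Lipschitz function does not increase it (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). By induction, it is at most $2/\sqrt m$ for the class of possible $h_1$.

By symmetrization (ibid., Lemma 26.2), the expected supremum of $Ph_1-P_mh_1$ is at most twice this value. The resulting bound for $\mathcal F$ is $4/\sqrt m+4/N$. Let $N\to\infty$. ∎

**Lemma 5.** *There is an absolute constant $m_0$ such that the following holds. Run gradient descent with the logistic loss and $\eta\le4$ on a separable set $S$ of $m\ge m_0$ points in the unit ball. Suppose that $\tau=\log(\eta t\gamma_S^2)\ge2\log m$. Then $W=\|w_t\|$ satisfies $W\ge1$,*

$$\eta\sum_{s<t}\mathcal L_S(w_s)\le16W^2,\qquad\sum_{s<t}\|w_{s+1}-w_s\|\le34W\Big(1+\frac{\log^2m}\tau\Big)^{1/2}.$$

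*Proof.* Write $\mathcal L_s=\mathcal L_S(w_s)$. This sequence is nonincreasing by Lemma 1. Take any $r$ with $\tau_r=\log(\eta r\gamma_S^2)\ge2\log m$. Let $u$ point in the max-margin direction and have norm $\tau_r/\gamma_S$, so that $\mathcal L_S(u)\le e^{-\tau_r}$. Summing the last inequality of Lemma 1 gives

$$\|w_r-u\|^2+2\eta\sum_{s=1}^r\mathcal L_s\le\frac{\tau_r^2+2}{\gamma_S^2}.$$

Since $\eta\mathcal L_0\le4\log2$ and $\gamma_S\le1$, for large $m_0$ we obtain

$$\|w_r\|\le\frac{3\tau_r}{\gamma_S},\qquad\eta\sum_{s<r}\mathcal L_s\le\frac{\tau_r^2}{\gamma_S^2},\qquad\mathcal L_r\le\tau_r^2e^{-\tau_r}.\tag{4}$$

Some sample satisfies $\langle w_t,z_j\rangle\le\gamma_SW$. Hence

$$\mathcal L_t\ge\frac{\ell(\gamma_SW)}m\ge\frac{e^{-\gamma_SW}}{2m}.\tag{5}$$

Together, (4) and (5) give $\gamma_SW\ge\tau-\log(2m)-2\log\tau\ge\tau/4$ for large $m_0$. This and (4) prove the first two claims.

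Now take $r=\lceil m^2/(\eta\gamma_S^2)\rceil\le t$, so that $2\log m\le\tau_r\le3\log m$. By (4), $\mathcal L_s\le(\log2)/m$ for $s\ge r$. All training margins are then nonnegative. Since $\ell\le2\phi$ on $[0,\infty)$, Lemma 2 and (4) give

$$\eta\sum_{s<t}\mathcal L_s\le\frac{9\log^2m}{\gamma_S^2}+\frac{2W}{\gamma_S}\le\frac{9\log^2m+6\tau}{\gamma_S^2}.$$

The descent inequality of Lemma 1, with (4) and (5), also gives

$$\sum_{s<t}\frac{\eta\|\nabla\mathcal L_S(w_s)\|^2}{\mathcal L_s}\le2\sum_{s<t}\Big(1-\frac{\mathcal L_{s+1}}{\mathcal L_s}\Big)\le2\log\frac{\mathcal L_0}{\mathcal L_t}\le8\tau.$$

By Cauchy–Schwarz, the squared path length is at most the product of these two bounds. The last claim follows from $\tau/\gamma_S\le4W$. ∎

**Proof of Theorem 2.** If $\kappa\le\sqrt n$, Theorem 1 suffices. If $n\le m_0$, the bound $\rho\le2$ suffices. Assume that $\kappa>\sqrt n$ and $m=n-1\ge m_0$.

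We use the auxiliary run $v_s$ from Appendix A.1, which depends only on $S^i$. Put

$$W=\|w_t\|,\qquad V=\|v_t\|,\qquad\mu=\frac{\kappa V}n,\qquad\Gamma=\Big(1+\frac{\log^2n}{\log(\eta t\gamma^2)}\Big)^{1/2}.$$

Lemma 5 applies to this run, since $\eta't\gamma_{S^i}^2\ge m^2$. Also, $\log(\eta't\gamma_{S^i}^2)\ge\frac12\log(\eta t\gamma^2)$. Hence $V\ge1$, and the path $(v_s)_{s\le t}$ has length $\Lambda\le49\,\Gamma V$.

*Step 1: the displacement.* Let $\delta_s=w_s-v_s$ and $D_s=\eta'(\nabla\mathcal L_{S^i}(w_s)-\nabla\mathcal L_{S^i}(v_s))$. By (3), $\delta_{s+1}=\delta_s-D_s+c_sz_i$. Lemma 1 gives $\langle D_s,\delta_s\rangle\ge\|D_s\|^2$. Using $\|D_s-c_sz_i\|^2\le2\|D_s\|^2+2c_s^2$, we get

$$\|\delta_{s+1}\|^2\le\|\delta_s\|^2+2c_s\langle z_i,\delta_s\rangle+2c_s^2.$$

Since $c_s\le4/n$, summing yields

$$\|\delta_t\|^2\le2\sum_{s<t}c_s\langle z_i,\delta_s\rangle+\frac{8\alpha_i}n.\tag{6}$$

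*Step 2: a test function independent of $z_i$.* Define

$$H_z(y)=\frac\eta n\sum_{s<t}\phi(\langle v_s,z\rangle+y),\qquad\psi(z)=\int_0^\infty\big(1-e^{-H_z(y)/\mu}\big)\,dy.$$

The function $\psi$ depends only on $S^i$. Convexity and nonnegativity of $\ell$ imply

$$\phi(u)(u-u')\le\phi(u)\,x+\ell(u'+x)$$

for all $u,u',x$. Take $u=\langle w_s,z_i\rangle$ and $u'=\langle v_s,z_i\rangle$, multiply by $\eta/n$, and sum over $s$. This gives

$$\sum_{s<t}c_s\langle z_i,\delta_s\rangle\le\alpha_ix+\int_x^\infty H_{z_i}(y)\,dy.$$

The function $H_{z_i}$ decreases to zero. The minimum of the right side over $x\ge0$ is therefore $\int_0^\infty\min\{\alpha_i,H_{z_i}(y)\}\,dy$. For all $\alpha,H\ge0$,

$$\min\{\alpha,H\}\le(\alpha+\mu)\frac H{H+\mu}\le(\alpha+\mu)\big(1-e^{-H/\mu}\big).$$

Thus (6) gives $\|\delta_t\|^2\le2(\alpha_i+\mu)(\psi(z_i)+4/n)$. By (2),

$$\rho(w_t,v_t)^2\le8\Big(\frac{\alpha_i}W+\frac\kappa n\Big)\Big(\frac{\psi(z_i)}V+\frac4n\Big).\tag{7}$$

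*Step 3: the training value of $\psi$.* Let $P$ be the data distribution and $P_m$ the empirical distribution of $S^i$. The inequality $1-e^{-x}\le x$ and Lemma 5 give

$$P_m\psi\le\frac{\eta'}{m\mu}\sum_{s<t}\mathcal L_{S^i}(v_s)\le\frac{16V^2}{m\mu}\le\frac{32V}\kappa\le\frac{32V}{\sqrt n}.\tag{8}$$

*Step 4: the population value of $\psi$.* Condition on $S^i$. Let $M_0,\dots,M_{t-1}$ be independent variables in $[-\infty,\infty)$ with

$$\Pr(M_s\le y)=\exp\Big(-\frac{\eta\,\phi(y)}{n\mu}\Big).$$

This is a distribution function, with an atom at $-\infty$, because $\phi$ decreases from one to zero. The maximum of $M_s-\langle v_s,z\rangle$ over $s<t$ is at most $y$ with probability $e^{-H_z(y)/\mu}$. Consequently,

$$\psi(z)=\mathbb E_M\max\Big\{0,\ \max_{s<t}\big(M_s-\langle v_s,z\rangle\big)\Big\}.$$

For each value of $M$, the function inside the expectation belongs to $\Lambda\mathcal F$. Indeed, the term $0$ has slope $v_0=0$, and discarding the terms with $M_s=-\infty$ only shortens the path. Therefore

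$$\frac{P\psi-P_m\psi}V\le49\,\Gamma\sup_{f\in\mathcal F}(Pf-P_mf).$$

Since $z_i$ is independent of $S^i$, Lemma 4 and (8) give

$$\mathbb E\frac{\psi(z_i)}V=\mathbb E\frac{P\psi}V\le\frac{32}{\sqrt n}+\frac{196\,\Gamma}{\sqrt m}.\tag{9}$$

*Step 5: conclusion.* Lemma 2 and exchangeability give $\mathbb E[\alpha_i/W]\le\kappa/n$. Take square roots in (7) and apply Cauchy–Schwarz. With (9), this yields

$$\mathbb E\rho(w_t,v_t)=O\left(\Big(\frac\kappa n\cdot\frac\Gamma{\sqrt n}\Big)^{1/2}\right).$$

By Lemma 3, passing from $v_t$ to $\mathcal A_t(S^i)$ costs at most $2\kappa/n$, but we need a smaller estimate here. Let $\widetilde T(w)=w-\eta\nabla\mathcal L_{S^i}(w)$, which is also nonexpansive. Then $v_{s+1}=\widetilde T(v_s)-\frac1m(v_{s+1}-v_s)$, so $\|\mathcal A_t(S^i)-v_t\|\le\Lambda/m$. By (2),

$$\rho(\mathcal A_t(S^i),v_t)\le\frac{98\,\Gamma}m.$$

Since $\Gamma^2\le1+\log n$ and $\kappa\ge1$, this is $O(\sqrt{\kappa\Gamma}/n^{3/4})$. The finite-time bound follows. The bound for $t=\infty$ follows by bounded convergence. ∎

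## A.3 Proof of Theorem 3

We specify the signed features directly. They can be realized to any accuracy with an intercept: take uniform labels $y$, set $E(x)=Lyz$, divide the learning rate by $L^2$, and let $L\to\infty$. After rescaling, the intercept coordinate tends to zero, and both $\mathcal A_t$ and $\mathcal A_\infty$ are continuous in the data.

Part (c) needs two lemmas. Lemma 6 describes projection onto a Gaussian cone. Lemma 7 shows that one additional constraint moves this projection appreciably.

Let $g_1,\dots,g_m$ be independent $N(0,I_d)$ vectors, and let $\Pi$ be the projection onto the cone

$$\{y:\langle g_j,y\rangle\ge0\text{ for all }j\}.$$

The projection $\Pi^j$ omits the $j$th constraint. By Moreau's decomposition, $\Pi x$ is the point of minimum norm in $x+\operatorname{cone}(g_1,\dots,g_m)$. For $I\subseteq\{1,\dots,m\}$, let $P_I$ project onto the orthogonal complement of $\{g_j:j\in I\}$.

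**Lemma 6.** *Fix $x\ne0$ and let $A=\{j:\langle g_j,\Pi x\rangle=0\}$.*

*(i) Almost surely, $\Pi=P_A$ near $x$. Moreover, $j\notin A$ if and only if $\langle g_j,\Pi^jx\rangle>0$.*

*(ii) The rank $r$ of $P_A$ has the law of $(d-\operatorname{Bin}(m,\frac12))_+$. Given $r$, the range of $P_A$ is uniformly distributed.*

*(iii) If $|A|\le d-2$, then $\Pi x=x+\sum_{j\in A}q_jg_j$ with $q_j>0$, and*

$$\mathbb E\big[\|q\|^2\mid A\big]=\frac{\|x\|^2}d\cdot\frac{|A|}{d-|A|-1}.$$

*Proof.* Fix $I$ with $|I|<d$, and write $P_Ix=x+\sum_{j\in I}q_jg_j$. Consider the $m$ numbers $q_j$ for $j\in I$ and $\langle g_j,P_Ix\rangle$ for $j\notin I$. Almost surely, none is zero. By the optimality conditions, $A=I$ exactly when all are positive. These strict inequalities persist near $x$.

Replacing $g_j$ by $-g_j$ changes the sign of the $j$th number and leaves the others fixed. Given the unordered pairs $\{\pm g_j\}$, the event $A=I$ therefore has probability $2^{-m}$. Since $P_I$ and $\|q\|$ are invariant under sign changes, conditioning on $A=I$ does not change their laws.

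If $|A|\ge d$, then almost surely $P_A=0$ and $\Pi x=0$, so $-x\in\operatorname{cone}(g_1,\dots,g_m)$. Almost surely, $x$ is not in the span of fewer than $d$ of these vectors. By Carathéodory's theorem, $-x$ is then interior to the cone, and $\Pi$ vanishes near $x$. This proves (ii) and the first part of (i).

The second part of (i) holds because a strictly satisfied constraint can be added or removed without changing the projection. For (iii), let $G$ have columns $g_j$, $j\in I$. Rotation invariance gives $\mathbb E\|q\|^2=\frac{\|x\|^2}d\,\mathbb E\operatorname{tr}(G^\top G)^{-1}$. By the inverse Wishart mean, the last expectation is $|I|/(d-|I|-1)$. ∎

Fix $b\in\mathbb R^d$ with $\|b\|^2=d$, and let $g=g_{m+1}$ be another independent standard Gaussian vector. Put $p=\Pi b$. Let $p^+$ be the projection of $b$ after the constraint $\langle g,y\rangle\ge0$ is added.

**Lemma 7.** *Let $k=d-m/2$. There are absolute constants $C_0,C_1$ such that, if $m\ge1$ and $C_0m^{2/3}\le k\le m$, the following hold together with probability at least $1/200$:*

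*(i) $\|p-p^+\|\ge1/2$ and $\|p^+\|^2\le\|p\|^2\le3k$.*

*(ii) We have $p=b+\sum_{j\le m}q_jg_j$ and $p^+=b+\sum_{j\le m+1}q^+_jg_j$, where each set of coefficients is nonnegative and has sum at most $Q=C_1m/\sqrt k$.*

*(iii) $\|g_j\|\le2\sqrt d$ for all $j\le m+1$.*

*Proof.* It suffices to find $C_1$ for which the probability has lower limit at least $0.01$ along every sequence with $k\le m$ and $k/m^{2/3}\to\infty$.

For $a\ge0$, put $p(a)=\Pi(b+ag)$ and $f(a)=\langle g,p(a)\rangle$. Let $A_a$ be the active set at $b+ag$, and write $J_a=P_{A_a}$. Firm nonexpansiveness of projections gives

$$\|p(a)-p(a')\|^2\le(a-a')\big(f(a)-f(a')\big).\tag{10}$$

*Step 1: moments.* By Lemma 6(ii), the conditional law of $J_a$ given $g$ does not depend on $g$. Thus $J_a$ and $g$ are independent for each fixed $a$. The rank $r$ of $J_a$ satisfies $\mathbb E(r-k)^2\le m/4$.

Given the rank, $\|J_ag\|^2$ is chi-squared and $\|p\|^2=\|J_0b\|^2$ is $d$ times a beta variable. Each has mean $r$ and variance at most $2r$. Hence

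$$\mathbb E(\|p\|^2-k)^2=O(m),\qquad\mathbb E(\|J_ag\|^2-k)^2=O(m).\tag{11}$$

The function $f$ is Lipschitz. Lemma 6(i) and Fubini's theorem give $f(a)-f(0)=\int_0^a\|J_sg\|^2\,ds$. With (10) and (11), we obtain

$$\mathbb E|f(a)-f(0)-ak|=O(a\sqrt m),\qquad\mathbb E\|p(a)-p\|^2\le a^2\,\mathbb Er=O(a^2k).\tag{12}$$

*Step 2: few active constraints change.* From now on, $a=k^{-1/2}$. Put $y=\Pi^jb$ and $y'=\Pi^j(b+ag)$. Both are independent of $g_j$. By Lemma 6(i), $j\in A_a\triangle A_0$ exactly when just one of $\langle g_j,y\rangle$ and $\langle g_j,y'\rangle$ is positive.

Given $y\ne0$ and $y'$, this has probability at most $\|y-y'\|/\|y\|$. Indeed, when this ratio is below one, the probability is the angle between the vectors divided by $\pi$, and the angle is at most the arcsine of the ratio. Apply (11) and (12) with $m-1$ constraints to get

$$\Pr(j\in A_a\triangle A_0)\le\Pr(\|y\|^2<k/4)+\frac2{\sqrt k}\,\mathbb E\|y-y'\|=O\Big(\frac m{k^2}+\frac1{\sqrt k}\Big).$$

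Since $m=o(k^{3/2})$, it follows that $\mathbb E|A_a\triangle A_0|=o(k)$.

*Step 3: the response is nearly linear.* Both $J_a$ and $J_0$ dominate $P_{A_a\cup A_0}$ in the positive semidefinite order, so $\operatorname{tr}(J_0J_a)\ge\operatorname{tr}P_{A_a\cup A_0}$. Each added constraint lowers the rank by at most one. Therefore

$$\operatorname{tr}J_a+\operatorname{tr}J_0-2\operatorname{tr}(J_0J_a)\le|A_a\triangle A_0|.$$

The Lipschitz map $g\mapsto p(a)$ has Jacobian $aJ_a$ almost everywhere. Gaussian integration by parts gives $\mathbb E\langle p(a)-p,J_0g\rangle=a\,\mathbb E\operatorname{tr}(J_0J_a)$. Expanding the square and using (12),

$$\mathbb E\|p(a)-p-aJ_0g\|^2\le a^2\,\mathbb E\big[\operatorname{tr}J_a+\operatorname{tr}J_0-2\operatorname{tr}(J_0J_a)\big]=o(1).$$

By (11), $a\|J_0g\|\to1$ in probability. Hence $\|p(a)-p\|\to1$ in probability.

*Step 4: locating $p^+$.* Given $p$, the variable $f(0)$ is $N(0,\|p\|^2)$. By (11), $f(0)/\sqrt k$ is asymptotically standard normal. It lies in $[-1.2,-1.1]$ with limiting probability greater than $0.02$. On this event, outside a set of probability $o(1)$, (12) gives

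$$-0.3\sqrt k\le f(a)<0<f(1.3a).$$

There is then some $a^*\in(a,1.3a)$ with $f(a^*)=0$. The point $p(a^*)$ satisfies the optimality conditions for $p^+$, with multiplier $a^*$ on the new constraint. Thus $p^+=p(a^*)$, and (10) gives

$$\|p^+-p(a)\|^2\le0.3a\cdot0.3\sqrt k=0.09.$$

By Step 3, $\|p^+-p\|\ge1/2$ outside a further set of probability $o(1)$. The minimum-norm description gives $\|p^+\|\le\|p\|$. By (11), $\|p\|^2\le3k$ with probability $1-o(1)$.

*Step 5: the remaining conditions.* With probability $1-o(1)$, the active sets of $p$ and $p^+$ have at most $d-k/2$ elements. For such a set, Lemma 6(iii) bounds the conditional mean squared norm of the coefficients by $O(m/k)$. By Cauchy–Schwarz and Markov's inequality, (ii) fails with probability at most $0.01+o(1)$ for a sufficiently large absolute $C_1$. Finally, (iii) fails with probability $o(1)$, by Gaussian concentration and $d\ge m/2$. ∎

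**Proof of Theorem 3.** For (a) and (b), put $\gamma=2/\kappa\le1$. We use the following observation. If all samples have the same norm and all pairwise inner products are equal, then $\mathcal A_t$ is a positive multiple of their mean. This follows by induction for finite $t$ and by symmetry for $t=\infty$.

*(a)* Take $z_j=(\gamma,e_j-\mathbf 1/n)\in\mathbb R^{1+n}$, where $e_j$ is a standard basis vector. Then $R/\gamma_S\le\sqrt2/\gamma\le\kappa$. The mean of $S$ is $(\gamma,0)$. The mean of $S^i$ is $(\gamma,y)$ with $\|y\|=(n(n-1))^{-1/2}$. Their directions differ by at least

$$\frac{\|y\|}{\sqrt{\gamma^2+\|y\|^2}}\ge\frac1{\sqrt{1+\gamma^2n^2}}.$$

*(b)* Take $z=(\gamma,e_J)$ with $J$ uniform on $\{1,\dots,n^2\}$. The ratio is at most $\kappa$. With probability at least $1/2$, all $n$ indices are distinct. The coordinate belonging to sample $i$ then equals $(\gamma^2n^2+n)^{-1/2}$ in the normalized mean of $S$, and zero in that of $S^i$. Hence $\epsilon_{n,t}\ge\frac12(\gamma^2n^2+n)^{-1/2}$.

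*(c)* Put $m=n-2$, and first suppose that $k=d-m/2$ satisfies the conditions of Lemma 7. With $g\sim N(0,I_d)$, draw

$$
z=\begin{cases}(\sqrt k,\ b)&\text{with probability }1/n,\\[2pt]\big(\sqrt k,\ b+Qg\,\mathbf 1\{\|g\|\le2\sqrt d\}\big)&\text{otherwise.}\end{cases}
$$

The first coordinate gives margin $\sqrt k$, and $\|z\|\le\sqrt k+\sqrt d+2Q\sqrt d$. The ratio is therefore at most $C_2n^{3/2}/k$ for an absolute constant $C_2$.

With probability $(1-1/n)^n\ge1/4$, exactly one sample is drawn by the first rule and it is not $z_n$. Condition on this, and suppose that the Gaussian vectors satisfy the conclusions of Lemma 7, with $g_{m+1}$ belonging to $z_n$. The convex hull of $S^n$ is

$$\{\sqrt k\}\times\Big\{b+\sum_{j\le m}q_jg_j:\ q_j\ge0,\ \sum_jq_j\le Q\Big\}.$$

By Lemma 7(ii), its point of minimum norm is $(\sqrt k,p)$. In the same way, $\mathcal A_\infty(S)=(\sqrt k,p^+)$.

Write their normalizations as $(h,y)$ and $(h',y')$. Lemma 7(i) gives $h,h'\ge1/2$ and

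$$\frac1{2\sqrt k}\le\frac{\|p-p^+\|}{\sqrt k}=\Big\|\frac yh-\frac{y'}{h'}\Big\|\le2\|y-y'\|+4|h-h'|\le6\,\rho\big(\mathcal A_\infty(S^n),\mathcal A_\infty(S)\big).$$

Thus $\epsilon_{n,\infty}\ge1/(9600\sqrt k)$.

It remains to choose $k$. Let $C_3=\max\{C_0,C_2,1\}$, and take the smallest $k\ge C_3n^{3/2}/\kappa$ for which $d=m/2+k$ is an integer. The assumption $\kappa\le n^{5/6}$ gives $k\ge C_0m^{2/3}$. If $k\le m$, the construction has ratio at most $\kappa$ and gives the required bound. If $k>m$, then $\kappa=O(\sqrt n)$, and part (b) gives it. ∎

## A.4 Proof of Theorem 4

Draw an infinite i.i.d. sequence, and let $p_n=\mathcal A_\infty(z_1,\dots,z_n)$. Then $\gamma\le\|p_n\|\le R$. The point $p_{n-1}$ lies in the convex hull whose point of minimum norm is $p_n$, so $\langle p_{n-1},p_n\rangle\ge\|p_n\|^2$. Hence

$$\rho(p_{n-1},p_n)^2\le2\Big(1-\frac{\|p_n\|}{\|p_{n-1}\|}\Big)\le2\log\frac{\|p_{n-1}\|}{\|p_n\|}.$$

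The sum over $n\ge2$ is at most $2\log(R/\gamma)=2\log\kappa$. Take expectations and use $\epsilon_{n,\infty}^2\le\mathbb E\rho(p_{n-1},p_n)^2$. ∎
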